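# On the sharp noise exponent for recovering a profile from locally permuted copies, with application to smart meter data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation is $w$-local if it moves no element by more than $w$ places. We study the *routine recovery* problem, in which an unknown vector $y\in[0,1]^n$ is observed $N$ times. Each copy is rearranged by a $w$-local permutation, drawn independently from an unknown distribution, and corrupted by Gaussian noise of standard deviation $\sigma\ge1$. The goal is a forecast with small *adjusted error* against the next noise-free copy.

We prove that, for fixed $n\ge 2w+1$ and a fixed small accuracy, $\Theta(\sigma^{4w+2})$ copies are necessary and sufficient in the worst case. The exponent does not depend on $n$, and for fixed $w$ the forecast is computed in polynomial time. For routines with distinct entries in $(0,1)$ and almost every distribution of permutations, the local exponent is exactly $2w+2$. The upper bounds rest on a system of polynomial equations of degree $w+1$ that characterises local permutations.

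Further, for fixed $w$, $n\ge2w+1$ and small $\varepsilon$, estimating the peak of $y$ to within $\varepsilon$ takes $\Theta((\sigma/\varepsilon)^{4w+2}\log n)$ copies. In contrast, the error of the existing permutation merge forecast remains of order at least $\sigma$ as $N\to\infty$, once $\sigma$ is large.

## 1 Introduction

We study how many noisy copies of a vector are needed to recover it when the entries of each copy have been locally rearranged in an unknown way.

The problem comes from household energy forecasting. A household repeats a routine, but the timing of each activity varies from day to day. The adjusted error of Haben et al. [6] allows for this by locally permuting a forecast before scoring it. Charlton, Vukadinović Greetham and Singleton [4] showed how to average $N$ profiles under this measure, in time exponential in $N$, and subgradient heuristics were later proposed for the same task [11]. The argument in [4] for this *permutation merge* (PM) forecast is that people keep to a routine, and the best choice of $N$ is left for future work. Two questions arise:

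1. Does the PM forecast find the routine, given enough history?
2. How much history does any method need, and can an efficient method manage with that much?

We answer both in a model with additive noise of level $\sigma$. When $\sigma$ is large, the answer to the first question is no. For the second, fix $n\ge2w+1$ and a small accuracy. The history needed is then of order $\sigma^{4w+2}$ in the worst case, and for fixed $w$ a polynomial-time shortest path computation attains this. For generic instances the order is $\sigma^{2w+2}$.

The closest earlier work is on *multi-reference alignment*, where the rearrangements form a group. For uniformly random cyclic shifts, generic signals need order $\sigma^6$ copies [9]. Aperiodic distributions of shifts reduce this to $\sigma^4$ [1], while signals with few Fourier modes can be much harder [3]. For general groups the exponent is governed by the degrees of invariant polynomials [2]. Local permutations do not form a group, however. They generate the whole symmetric group, for which the exponent is $2n$ and the order of the readings is lost [2].

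One can also regard the data as a Gaussian mixture. For univariate mixtures with $k$ components the worst-case exponent is $4k-2$ [7,12]. Applied to one reading at a time this gives $8w+2$, and recovers only marginal distributions. The joint distribution is not determined by any number of moments independent of $n$. For example, swapping a random even number, or a random odd number, of $\lfloor n/2\rfloor$ disjoint adjacent pairs gives the same moments of every order below $\lfloor n/2\rfloor$. Our method finds a forecast without learning this distribution.

Section 2 defines the problem and states the main theorem. Section 3 reduces local permutations to polynomial equations, and Section 4 proves the main theorem. Section 5 treats generic instances. Section 6 considers peak demand, noise of unknown distribution and the PM forecast. Section 7 gives the running time and Section 8 concludes.

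## 2 The routine recovery problem

Throughout, $1\le w<n$.

**Definition 1.** Let $\mathcal P(w,n)$ be the set of permutations $\pi$ of $\{1,\dots,n\}$ with $|\pi(i)-i|\le w$ for all $i$. The vector $\pi(y)$ has $y_i$ in position $\pi(i)$. We write $B_w(y):=\{\pi(y)\mid\pi\in\mathcal P(w,n)\}$. The *adjusted error* [6] is
$$E^w_p(x,y):=\min_{\pi\in\mathcal P(w,n)}\|\pi(y)-x\|_p .\qquad\square$$

Note that $z\in B_w(y)$ if and only if $y\in B_w(z)$. Since $E^w_\infty\le E^w_p\le n^{1/p}E^w_\infty$, the choice of $p$ does not affect exponents of $\sigma$. We work with $p=\infty$.

**Definition 2.** An instance $(y,\rho)$ of the routine recovery problem consists of:

- a *routine* $y\in[0,1]^n$;
- a probability distribution $\rho$ on $\mathcal P(w,n)$.

The forecaster knows $n$, $w$ and a noise level $\sigma\ge1$, and observes the profiles
$$x^j=\pi^j(y)+\sigma\xi^j,\qquad j=1,\dots,N.$$
Here the $\pi^j$ have distribution $\rho$, the $\xi^j$ are standard Gaussian vectors, and all are independent. A *forecast* $\hat y$ is a function of these profiles. Its *risk* is $\mathbb E[E^w_\infty(z,\hat y)]$, where $z=\pi(y)$ for a further independent $\pi\sim\rho$. The *moments* of the instance are the numbers $\mu_\alpha:=\mathbb E[z^\alpha]$ for multi-indices $\alpha$, and $|\alpha|$ is the *order* of $\mu_\alpha$. $\square$

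The routine itself has risk zero. Other vectors may also have risk zero, in which case the data cannot distinguish them from $y$. This is why accuracy is measured by the adjusted error.

**Example 1.** Let $n=3$ and $w=1$, and let $\rho$ be uniform on the three 1-local permutations. Consider the routines
$$(\tfrac14,1,\tfrac14)\qquad\text{and}\qquad(\tfrac34,0,\tfrac34).$$
The first produces a peak at a random time and the second a dip. In both cases the mean is $(\frac12,\frac12,\frac12)$, which has risk $\frac12$. The second moments also agree. The instances first differ in their third moments, and estimating these takes order $\sigma^6$ profiles. $\square$

Our main theorem shows that this example has the worst possible exponent for $w=1$, and gives the exponent for every $w$.

**Theorem 1.**

*(a) If $0<\varepsilon\le1$ and*
$$N\ge(36n^5/\varepsilon)^{4w+4}\,\sigma^{4w+2},$$
*then there is a forecast with risk at most $\varepsilon$ on every instance.*

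*(b) Put $m:=2w+1$. If $n\ge m$, $0<\varepsilon\le1/(8m^2)$ and*
$$N\le\Big(\frac{\sigma}{8m^2\varepsilon}\Big)^{4w+2}\ln\Big(1+\frac{\lfloor n/m\rfloor}4\Big),\tag{1}$$
*then every forecast has risk greater than $\varepsilon$ on some instance.* $\square$

Part (a) needs no separation between the entries of $y$ and no assumption on $\rho$.

## 3 Reducing local permutations to polynomial equations

We first explain the idea for $w=1$. Suppose $z\in B_1(v)$. Then $v_1$ is one of $z_1,z_2$, so $(z_1-v_1)(z_2-v_1)=0$. Whichever it is, the other reading equals $z_1+z_2-v_1$. Next, $v_2$ is either this leftover reading or $z_3$, which gives another quadratic equation. The degree never grows as we continue.

In general, once $v_1,\dots,v_s$ have been placed, exactly $w$ of the positions $1,\dots,s+w$ are unused. This is the information held in the *availability set* of [4]. Even without knowing these positions, we can compute the symmetric functions of the readings in them.

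**Definition 3.** For finite sequences $a$ and $b$, define $e_k(a\mid b)$ by the formal power series
$$\sum_{k\ge0}e_k(a\mid b)\,u^k=\frac{\prod_i(1+a_iu)}{\prod_i(1+b_iu)} .\qquad\square$$

In terms of the elementary and complete symmetric polynomials,
$$e_k(a\mid b)=\sum_{r=0}^k(-1)^re_{k-r}(a)\,h_r(b).\tag{2}$$
So $e_k(a\mid b)$ is homogeneous of degree $k$, and its nonzero coefficients are $\pm1$.

**Definition 4.** Given vectors $z,v$ of length $n$, pad $z$ by setting $z_{n+1}=\dots=z_{n+w}:=-1$. For $0\le s\le n$ write $e_k^s:=e_k(z_1,\dots,z_{s+w}\mid v_1,\dots,v_s)$, and define
$$f_s(z,v):=e^s_{w+1},\qquad R_s(t):=\sum_{k=0}^w(-1)^ke^s_k\,t^{w-k}.$$
Let $g_s(z,v)$ be $f_s$ applied to the reversals of the two unpadded vectors. Finally put
$$L(z,v):=\sum_{s=1}^n\big(f_s(z,v)^2+g_s(z,v)^2\big).\qquad\square$$

**Theorem 2.** *Let $z,v\in[0,1]^n$. Then $L(z,v)=0$ if and only if $z\in B_w(v)$. Moreover*
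$$E^w_\infty(z,v)\le6n(w+1)^2\,L(z,v)^{1/(2w+2)}.\tag{3}$$
$\square$

Relations of the same kind as $f_s=0$ occur in Gasharov and Reiner's description of the cohomology of Schubert varieties defined by inclusions [5]. What we need in addition is the error bound (3). The theorem follows from three lemmas.

**Lemma 1 (from local permutations to equations).** *If $z\in B_w(v)$ then $L(z,v)=0$. The roots of $R_s$ are the entries left when $v_1,\dots,v_s$ are removed from $z_1,\dots,z_{s+w}$.*

*Proof.* The entries $v_1,\dots,v_s$ occupy distinct positions among the first $s+w$ positions of $z$. So the denominator in Definition 3 cancels, leaving a product of $w$ linear factors. This identifies $R_s$ and gives $f_s=0$. Reversal gives $g_s=0$. $\square$

**Lemma 2.** *For all complex $z,v$ we have $f_0=0$ and $R_0(t)=\prod_{k\le w}(t-z_k)$. For $1\le s\le n$,*
$$(t-v_s)R_s(t)-(t-z_{s+w})R_{s-1}(t)=(-1)^{w+1}(f_{s-1}-f_s).$$

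*Proof.* The case $s=0$ is immediate. For $s,k\ge1$, Definition 3 gives
$$e_k^s+v_se_{k-1}^s=e_k^{s-1}+z_{s+w}e_{k-1}^{s-1}.$$
The cases $k\le w$ show that the two monic polynomials in the lemma differ only in their constant terms. The case $k=w+1$ gives that difference. $\square$

**Lemma 3 (from equations to local permutations).** *Inequality (3) holds for all $z,v\in[0,1]^n$.*

*Proof.* We use Ostrowski's classical argument for perturbing roots. Let $Q$ be monic of degree $d$, and let $|c|\le r^d$. For $0\le\lambda\le1$, every root of $Q+\lambda c$ lies in the union of the closed discs of radius $r$ about the roots of $Q$. The roots move continuously with $\lambda$, and each component of this union has diameter at most $2dr$. Hence the complex roots of $Q$ and $Q+c$ can be paired at distance at most $2dr$.

Put $\eta:=L(z,v)^{1/2}$ and $\theta:=2(w+1)(2\eta)^{1/(w+1)}$. By Lemma 2, the roots of $(t-z_{s+w})R_{s-1}$ and $(t-v_s)R_s$ can be paired at distance at most $\theta$.

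Place tokens $1,\dots,w$ on the roots $z_1,\dots,z_w$ of $R_0$. For $s=1,\dots,n$ do the following:

1. Add token $s+w$ at $z_{s+w}$.
2. Move the $w+1$ active tokens, each by at most $\theta$, onto the roots of $(t-v_s)R_s$.
3. Retire a token lying on $v_s$, and call its number $\tau(s)$.

Then $\tau$ is injective, $\tau(s)\le s+w$, and
$$\sum_s|v_s-z_{\tau(s)}|\le\ell:=n(w+1)\theta .$$
Since $2\ell\le6n(w+1)^2\eta^{1/(w+1)}$, it suffices to show $E^w_\infty(z,v)\le2\ell$. This is trivial if $\ell\ge1$. Otherwise $\tau$ uses no padded position, so it is a permutation of $\{1,\dots,n\}$. The same argument with the $g_s$ gives a permutation $\tau'$ with $\tau'(s)\ge s-w$ and the same bound $\ell$.

Take the union, over all $s$, of the closed real intervals joining $v_s$ to $z_{\tau(s)}$ and to $z_{\tau'(s)}$. Each component $K$ has length at most $2\ell$. Because of $\tau$, it contains equally many entries of $v$ and of $z$. Let their positions be $i_1<\dots<i_r$ and $k_1<\dots<k_r$ respectively.

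The positions $\tau(i_1),\dots,\tau(i_l)$ are $l$ distinct members of $\{k_1,\dots,k_r\}$, all at most $i_l+w$. Hence $k_l\le i_l+w$. Likewise $\tau'(i_l),\dots,\tau'(i_r)$ show that $k_l\ge i_l-w$. Mapping $i_l\mapsto k_l$ in every component therefore gives a $w$-local permutation with error at most $2\ell$. $\square$

## 4 The number of profiles needed

### 4.1 The upper bound

Although $L$ has degree $2w+2$, minimising $\bar L(v):=\mathbb E[L(z,v)]$ needs only moments of order at most $2w+1$. Indeed, put
$$M(z,v):=L(z,v)-L(z,0).$$
Every term of $M$ contains some $v_i$, so $M$ has degree at most $2w+1$ in $z$. The function $\bar M(v):=\mathbb E[M(z,v)]$ differs from $\bar L(v)$ by a constant.

We remove the noise with Hermite polynomials, as is standard [10,12]. Let $H_k$ be the monic Hermite polynomials for the standard Gaussian, and put
$$\hat\mu_\alpha:=\frac1N\sum_{j=1}^N\prod_{i=1}^n\sigma^{\alpha_i}H_{\alpha_i}(x_i^j/\sigma).$$

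**Lemma 4.** *If $|\alpha|\le d$ then $\mathbb E|\hat\mu_\alpha-\mu_\alpha|\le(d+1)^{d/2}\sigma^d/\sqrt N$.*

*Proof.* For a standard Gaussian $\xi$ we have $H_k(a+\xi)=\sum_l\binom kla^{k-l}H_l(\xi)$. The $H_l(\xi)$ are orthogonal, with $\mathbb E[H_l(\xi)^2]=l!$. So for $a\in[0,1]$ the variable $\sigma^kH_k(a/\sigma+\xi)$ has mean $a^k$ and second moment at most
$$\sigma^{2k}\sum_l\binom kl^2l!\le\sigma^{2k}(k+1)^k.$$
Given the permutation, the readings are independent. Each summand of $\hat\mu_\alpha$ therefore has mean $\mu_\alpha$ and second moment at most $\sigma^{2d}(d+1)^d$. The summands are independent, and the result follows. $\square$

**Definition 5.** Let $\hat M(v)$ be obtained from $M(z,v)$ by replacing each monomial $z^\alpha$ with $\hat\mu_\alpha$. Put $q:=\lceil(36n^5/\varepsilon)^{w+1}\rceil$. The *moment forecast* $\hat y$ is a minimiser of $\hat M$ over the grid $\{0,1/q,\dots,1\}^n$. $\square$

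*Proof (Theorem 1(a)).* Put $\kappa:=(\varepsilon/(36n^5))^{2w+2}$, so that $q^{-2}\le\kappa$ and $\sigma^{2w+1}/\sqrt N\le\kappa$.

By (2), each $f_s$ and $g_s$ is a signed sum of at most $(3n)^{w+1}$ monomials of degree at most $w+1$. So the absolute values of the coefficients of $M$ sum to at most $\Lambda:=2n(3n)^{2w+2}$. Let $\Delta$ be the maximum of $|\hat M-\bar M|$ on $[0,1]^n$. Lemma 4 gives
$$\mathbb E[\Delta]\le\Lambda(2w+2)^{w+1/2}\kappa .$$

Let $y^\circ$ be a grid point with $\|y^\circ-y\|_\infty\le1/q$. Replacing $y$ by $y^\circ$ changes each monomial by at most $(w+1)/q$. By Lemma 1, therefore, $\bar L(y^\circ)\le\Lambda(w+1)^2\kappa$. The choice of $\hat y$ gives $\bar L(\hat y)\le\bar L(y^\circ)+2\Delta$, so
$$\mathbb E[\bar L(\hat y)]\le2\Lambda(2w+2)^{w+1}\kappa .$$
By Theorem 2, Jensen's inequality and $2\le w+1\le n$, the risk is at most
$$6n^3\cdot(4n)^{1/4}\cdot3n\cdot(2n)^{1/2}\cdot\frac{\varepsilon}{36n^5}\le\varepsilon.\qquad\square$$

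*Remark 1.* The permutations need not be random. If $\pi^1,\dots,\pi^N$ is any sequence fixed before the noise is drawn, the same proof applies with $\rho$ taken to be its empirical distribution. $\square$

### 4.2 The lower bound

We extend Example 1 using a sinusoid of period $m=2w+1$. A cyclic shift is not itself $w$-local. Nevertheless, all cyclic shifts of the sinusoid turn out to be $w$-local permutations of one other vector.

**Lemma 5.** *Define $u\in\mathbb R^m$ and $c^1,\dots,c^m\in\mathbb R^m$ by*
$$u_{w+1+d}:=(-1)^d\cos(\pi d/m)\quad(|d|\le w),\qquad c^r_k:=\cos(2\pi(k-r)/m).$$
*Then every $c^r$ lies in $B_w(u)$. If $r$ is uniform, then $c^r$ and $-c^r$ have the same moments of order at most $2w$.*

*Proof.* Send the middle entry $u_{w+1}=1$ to position $r$, a move of at most $w$. The other positions form $w$ pairs $\{r-j,r+j\}$ modulo $m$. As $m$ is odd, each cyclic distance $d=1,\dots,w$ occurs for exactly one pair, namely that with $j\equiv\pm d(w+1)$. On this pair $c^r$ takes the value
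$$\cos(2\pi d(w+1)/m)=(-1)^d\cos(\pi d/m).$$
Let its positions be $k<k'$. Then $k'-k\in\{d,m-d\}$, so $1\le k\le m-d$ and $1+d\le k'\le m$. Hence the moves $w+1-d\mapsto k$ and $w+1+d\mapsto k'$ have length at most $w$.

A product of $l$ entries of $c^r$ is a linear combination of terms $e^{2\pi\mathrm i\,ra/m}$ with $|a|\le l$ and $a\equiv l\pmod2$. If $l<m$ is odd, each such term has mean zero. Moments of even order are unchanged by negation. $\square$

The next lemma is the usual link between moments and statistical distance (see [3,12]). We also use two standard facts: total variation distance is at most $\frac12\sqrt{\chi^2}$, and taking $N$ independent copies raises $1+\chi^2$ to the power $N$.

**Lemma 6.** *Let $z,z'$ be random vectors of Euclidean norm at most $r$, with $\mathbb E[z]=0$. Let $P,P'$ be the laws of $z+\sigma\xi$ and $z'+\sigma\xi$, for an independent standard Gaussian vector $\xi$. Then*
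$$\chi^2(P'\,\|\,P)\le e^{r^2/(2\sigma^2)}\sum_{k\ge1}\frac{\|\mathbb E[z^{\otimes k}]-\mathbb E[z'^{\otimes k}]\|_2^2}{k!\,\sigma^{2k}} .$$

*Proof.* Let $\gamma$ be the law of $\sigma\xi$, and put $D_a(x):=\exp(\langle x,a\rangle/\sigma^2-\|a\|_2^2/(2\sigma^2))$. The densities of $P$ and $P'$ with respect to $\gamma$ are $p=\mathbb E[D_z]$ and $p'=\mathbb E[D_{z'}]$. Jensen's inequality gives $p\ge e^{-r^2/(2\sigma^2)}$. Also $\int D_aD_b\,d\gamma=\exp(\langle a,b\rangle/\sigma^2)$. Expanding this exponential shows that $\int(p-p')^2d\gamma$ is the displayed sum. $\square$

**Lemma 7.** *Under the hypotheses of Theorem 1(b), no estimate of $\max_iy_i$ is correct to within $3\varepsilon$ with probability at least $2/3$ on every instance.*

*Proof.* Put $a:=4m^2\varepsilon\le\frac12$. Take $b:=\lfloor n/m\rfloor$ disjoint blocks of $m$ consecutive positions, and fix all other readings at $\frac12$.

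In instance $0$, the routine equals $\frac12-au$ on every block. Using Lemma 5, each block is independently permuted into $\frac12-ac^r$ with $r$ uniform. For $1\le l\le b$, instance $l$ is the same except that $-a$ is replaced by $a$ on block $l$. The peak is $\frac12+a\cos(\pi/m)$ in instance $0$ and $\frac12+a$ in the others. These differ by at least $2a/m^2=8\varepsilon$.

We have $\|c^r\|_2^2=m/2$. Put $\lambda:=a^2m/(2\sigma^2)\le m/8$. For one observation of one block, Lemmas 5 and 6 and the bound $m!\ge(m/e)^m$ give
$$\chi^2\le4e^{\lambda/2}\sum_{k\ge m}\frac{\lambda^k}{k!}\le4e^{3\lambda/2}\frac{\lambda^m}{m!}\le4\Big(\frac{e^{19/16}}2\Big)^m\Big(\frac a\sigma\Big)^{2m}\le\Big(\frac{2a}\sigma\Big)^{2m}.$$

Now consider all $N$ profiles. Under instance $0$, the likelihood ratios of instances $1,\dots,b$ are independent, since they depend on different blocks. Each has mean $1$ and variance $(1+\chi^2)^N-1$, which is at most $b/4$ by (1). Their average thus has variance at most $\frac14$.

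It follows that instance $0$ and the uniform mixture of the other instances are at total variation distance at most $\frac14$. An estimate as in the lemma would give an event with probability at most $\frac13$ under the former and at least $\frac23$ under the latter, a contradiction. $\square$

*Proof (Theorem 1(b)).* We have $E^w_\infty(z,\hat y)\ge|\max_i\hat y_i-\max_iy_i|$. By Markov's inequality, a forecast with risk at most $\varepsilon$ on every instance would contradict Lemma 7. $\square$

## 5 Generic routines

The instances of Section 4.2 are special. For typical instances, moments of order $w+1$ suffice, and moments of order $w$ do not.

**Theorem 3.** *Let $n\ge2w+1$, and let $y\in(0,1)^n$ have distinct entries. For Lebesgue-almost every $\rho$ there are a neighbourhood $U$ of $(y,\rho)$ and constants $c,C>0$ such that the following hold for all $\sigma\ge1$ and $N\ge\sigma^{2w+2}$.*

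*(a) A forecast that does not depend on $U$ has risk at most $C\sigma^{w+1}/\sqrt N$ on every instance in $U$.*

*(b) Every forecast has risk at least $c\,\sigma^{w+1}/\sqrt N$ on some instance in $U$.* $\square$

Thus, for small $\varepsilon$, risk $\varepsilon$ on $U$ takes $\Theta(\sigma^{2w+2}/\varepsilon^2)$ profiles. We establish three lemmas first, keeping the hypotheses on $n$ and $y$.

Write $p_k(v):=\sum_iv_i^k$. Let $\Phi(z,v)$ be the vector with components $f_s(z,v)$ and $g_s(z,v)$ for $1\le s\le n$, and $p_k(z)-p_k(v)$ for $1\le k\le w+1$. Put
$$\Phi_{y,\rho}(v):=\sum_\pi\rho(\pi)\,\Phi(\pi(y),v).$$
This depends only on moments of order at most $w+1$, and it vanishes at $v=y$.

**Lemma 8.** *Let $v\in B_w(y)$, and let $J_v$ be the Jacobian of $\Phi(y,\cdot)$ at $v$, acting on $\mathbb C^n$. Then $J_v$ is injective. If $v\ne y$, there is $z\in B_w(y)$ such that $\Phi(z,v)$ is not in the image of $J_v$.*

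*Proof.* Let $z$ be obtained by permuting the entries of $y$ within an interval $I\subseteq\{1,\dots,n\}$ of $w+1$ positions. We claim that $J_vh=\Phi(z,v)$ implies $h=0$.

Write $h_k$ for the component of $h$ belonging to the coordinate of $v$ that equals $y_k$. The power sum components of the equation give
$$\sum_{k=1}^nh_kQ(y_k)=0\quad\text{for every polynomial $Q$ of degree at most $w$}.\tag{4}$$

Let $\max I\le s+w<n$, and form $R_s$ from the pair $(y,v)$. Differentiating the series in Definition 3 gives $\partial f_s/\partial v_i=(-1)^{w+1}R_s(v_i)$ for $i\le s$. Also $f_s(z,v)=f_s(y,v)=0$. By Lemma 1, those of $y_1,\dots,y_{s+w}$ that are not among $v_1,\dots,v_s$ are the roots of $R_s$. So the $f_s$ component of the equation reads $\sum_{k\le s+w}h_kR_s(y_k)=0$. By (4),
$$\sum_{k>s+w}h_kR_s(y_k)=0.$$
Every $R_s(y_k)$ in this sum is nonzero, because the entries of $y$ are distinct. Downward induction on $s$ gives $h_k=0$ for $k>\max I$. The $g_s$ likewise give $h_k=0$ for $k<\min I$. Only $w+1$ components remain, and these vanish by (4) and interpolation. This proves the claim. Taking $z=y$ shows that $J_v$ is injective.

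Now let $v\ne y$, and let $a<b$ be the first and last positions at which they differ. As $n\ge2w+1$, either $a+w<n$ or $b-w>1$. By symmetry assume the former. We have $v_a=y_i$ for some $i$ with $a<i\le a+w$. Let $z$ be $y$ with positions $i$ and $a+w+1$ exchanged. Then $z\in B_w(y)$ but $z\notin B_w(v)$, so $\Phi(z,v)\neq0$ by Theorem 2. By the claim, $\Phi(z,v)$ is not in the image of $J_v$. $\square$

**Lemma 9.** *For almost every $\rho$, the only zero of $\Phi_{y,\rho}$ in $\mathbb C^n$ is $y$, and the Jacobian there has rank $n$.*

*Proof.* Call such a $\rho$ *good*. Equivalently, the components of $\Phi_{y,\rho}$ generate the maximal ideal of $y$ in $\mathbb C[v]$, so that the quotient has dimension one.

By (2), the averaged $f_s$ involves only $v_1,\dots,v_s$, and its leading term in $v_s$ is $(-1)^{w+1}v_s^{w+1}$. The quotient by this triangular system has as a basis the monomials with all exponents at most $w$. In this basis, multiplication by each remaining component of $\Phi_{y,\rho}$ has a matrix whose entries are polynomials in $\rho$.

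Place these matrices side by side. The resulting matrix has corank at least one, since $y$ is a zero, and has corank exactly one if and only if $\rho$ is good. If one good $\rho$ exists, a suitable minor is nonzero there, and hence is nonzero almost everywhere. It therefore suffices to find one good $\rho$.

By Lemma 8, for each $v\in B_w(y)\setminus\{y\}$ the distributions $\nu$ with $\Phi_{y,\nu}(v)\in\operatorname{Im}J_v$ lie in a proper affine subspace of the simplex. Choose $\nu$ outside these finitely many subspaces. Let $\rho_\lambda$ use the identity with probability $1-\lambda$ and $\nu$ otherwise, so that
$$\Phi_{y,\rho_\lambda}(v)=(1-\lambda)\Phi(y,v)+\lambda\Phi_{y,\nu}(v).$$
For small $\lambda$ the Jacobian at $y$ has rank $n$, since it tends to $J_y$.

Suppose there are zeros $v_\lambda\ne y$ along a sequence $\lambda\downarrow0$. The triangular system bounds them, so along a subsequence they converge to some $v$ with $\Phi(y,v)=0$. By Lemma 2, for every $s$ the entries $v_1,\dots,v_s$ form a submultiset of the padded $y_1,\dots,y_{s+w}$. The equation $p_1(v)=p_1(y)$ excludes the padding. Since the entries of $y$ are distinct, this and the reversed statement give $v\in B_w(y)$.

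If $v=y$, then any limit of $(v_\lambda-y)/\|v_\lambda-y\|$ is a unit vector in the kernel of $J_y$, which is impossible. If $v\ne y$, then
$$(1-\lambda)J_v(v_\lambda-v)+O(\|v_\lambda-v\|^2)=-\lambda\Phi_{y,\nu}(v_\lambda).$$
Injectivity gives $\|v_\lambda-v\|=O(\lambda)$. Dividing by $\lambda$ and taking the limit puts $\Phi_{y,\nu}(v)$ in $\operatorname{Im}J_v$, contrary to the choice of $\nu$. Hence $\rho_\lambda$ is good for small $\lambda>0$. $\square$

The next proof uses the divided difference operators familiar from Schubert polynomials [8].

**Lemma 10.** *Let $\rho$ have full support. For every small $\delta>0$ there is an instance $(y',\rho')$ with $\|y'-y\|_\infty=\delta$ and $\|\rho'-\rho\|_1=O(\delta)$ that has the same moments of order at most $w$ as $(y,\rho)$.*

*Proof.* Let $V:=\{v\in\mathbb R^n\mid p_k(v)=p_k(y)\text{ for }1\le k\le w\}$. We prove the following by induction on $d\le w$:

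> If a polynomial $Q$ of degree at most $d$ vanishes at all points obtained from $y$ by at most $d$ swaps of adjacent entries, then $Q$ vanishes on $V$.

The case $d=0$ is clear. For $d>0$, let $s_i$ swap entries $i$ and $i+1$. The polynomial $(Q(v)-Q(s_iv))/(v_i-v_{i+1})$ satisfies the hypothesis for $d-1$, so it vanishes on $V$. Hence $Q$ agrees on $V$ with its average over all permutations of the variables. This average is a polynomial in $p_1,\dots,p_w$, so it is constant on $V$. The constant is $Q(y)=0$, completing the induction.

Let $\mathbf m(v)$ list the monomials of degree at most $w$, including $1$, and let $H$ be the span of $\mathbf m(V)$. For $v\in V$ define a linear map $A_v:\mathbb R^{\mathcal P(w,n)}\to H$ by
$$A_v\nu:=\sum_\pi\nu(\pi)\,\mathbf m(\pi(v)).$$
A product of at most $w$ adjacent swaps is $w$-local. So, by the statement just proved, a linear functional vanishing on the image of $A_y$ vanishes on $H$. Thus $A_y$ is onto. Let $S$ be a right inverse.

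Since the entries of $y$ are distinct, $V$ is a manifold of dimension $n-w\ge1$ near $y$. For small $\delta$ choose $y'\in V$ with $\|y'-y\|_\infty=\delta$. Then $A_{y'}S$ is invertible, and we put
$$\rho':=\rho+S(A_{y'}S)^{-1}(A_y-A_{y'})\rho .$$
Now $A_{y'}\rho'=A_y\rho$ and $\rho'-\rho=O(\delta)$. The entries of $\rho'$ are positive for small $\delta$, and the monomial $1$ shows that they sum to one. $\square$

*Proof (Theorem 3).* Let $\rho$ be good and have full support.

(a) There are a neighbourhood $U$ and a constant $\kappa>0$ such that
$$\|\Phi_{y',\rho'}(v)\|\ge\kappa\|v-y'\|_\infty\quad\text{for all }(y',\rho')\in U,\ v\in[0,1]^n.$$
Otherwise, take counterexamples with $(y',\rho')\to(y,\rho)$ and $\kappa\to0$. Every limit point of the $v$ is a zero of $\Phi_{y,\rho}$, so $v\to y$. A limit of the normalised differences $v-y'$ then lies in the kernel of the Jacobian, contradicting Lemma 9.

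Form $\hat\Phi(v)$ by replacing each $z^\alpha$ in $\Phi(z,v)$ with $\hat\mu_\alpha$. Let $\tilde y$ minimise $\|\hat\Phi\|$ on $[0,1]^n$. On an instance $(y',\rho')\in U$,
$$\kappa\|\tilde y-y'\|_\infty\le2\max_{v\in[0,1]^n}\|\hat\Phi(v)-\Phi_{y',\rho'}(v)\|.$$
By Lemma 4 with $d=w+1$, the right side has expectation $O(\sigma^{w+1}/\sqrt N)$. The risk is at most $\mathbb E\|\tilde y-y'\|_\infty$.

(b) Apply Lemma 10 with $\delta:=c'\sigma^{w+1}/\sqrt N\le c'$, where $c'$ is small enough that $(y',\rho')\in U$. Subtract the common mean from the noise-free profiles of both instances. Their norms are then at most $\sqrt n$. Their $k$th moment tensors agree for $k\le w$ and differ by $O(\delta kn^{k/2})$ for every $k$.

Lemma 6 gives $\chi^2=O(\delta^2/\sigma^{2w+2})=O(c'^2/N)$ for one profile. For small $c'$, the laws of the $N$ profiles are therefore at total variation distance at most $\frac12$.

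For small $c'$ the entries of $y$ and $y'$ are ordered alike, so their sorted versions differ by $\delta$ in the maximum norm. The adjusted error $E^w_\infty$ is at least the distance between the sorted vectors. Hence the risks of any forecast on the two instances sum to at least $\delta/2$. $\square$

## 6 Application to smart meter data

### 6.1 Estimating peak demand

Peaks are the main concern in the storage control applications discussed in [4,6]. For the height of the largest peak we can determine the dependence on $\sigma$, $\varepsilon$ and $n$ together.

**Theorem 4.** *Let $n\ge m=2w+1$ and $0<\varepsilon\le1/(8m^2)$. The number of profiles needed to estimate $\max_iy_i$ to within $\varepsilon$, with probability at least $2/3$ on every instance, is*
$$\Theta\big((\sigma/\varepsilon)^{4w+2}\log n\big),$$
*with constants depending only on $w$. The upper bound holds for any independent noise terms with mean zero and variance at most $\sigma^2$.*

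*Proof.* The lower bound is Lemma 7. For the upper bound, let $I$ range over the intervals of $m$ positions, and put
$$Q_I(t):=\mathbb E\prod_{k\in I}(t-z_k)=\mathbb E\prod_{k\in I}(t-x_k),$$
where $x$ is an observed profile. Let $Y:=\max_iy_i$. Some interval contains every position to which a given peak entry can move, and for this interval $Q_I(Y)=0$. For $t\ge Y$, every interval has $Q_I(t)\ge(t-Y)^m$.

The coefficients of $Q_I$ are $\pm\mathbb E[e_r(x_I)]$, and $e_r(x_I)$ has standard deviation at most $s_r:=\binom mr(\sqrt2\sigma)^m$. Take $K:=\lceil8\ln(3nm)\rceil$ groups of $G:=\lceil4(4\sigma/\varepsilon)^{2m}\rceil$ profiles. Estimate each coefficient by the median of its group means.

By Chebyshev's inequality, a group mean errs by more than $2s_r/\sqrt G$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le1/(3nm)$. So with probability at least $\frac23$, all the estimated polynomials satisfy
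$$|\hat Q_I(t)-Q_I(t)|\le(4\sigma)^m/\sqrt G\le\varepsilon^m/2\qquad(0\le t\le1).$$

Output the largest $t\in[0,1]$ with $\min_I\hat Q_I(t)\le\varepsilon^m/2$, or $0$ if there is none. On the event above, $Y$ qualifies, so $t\ge Y$. Also $(t-Y)^m\le\min_IQ_I(t)\le\varepsilon^m$. $\square$

### 6.2 Noise of unknown distribution

Irregular household consumption need not be Gaussian. Permutations preserve the daily total, so the moments of the noise can be learned from the totals.

**Corollary 1.** *Replace the Gaussian noise by independent, identically distributed terms $\zeta$ of unknown distribution, with $\mathbb E[\zeta]=0$ and $\mathbb E[\zeta^{4w+2}]\le\sigma^{4w+2}$ for a known $\sigma\ge1$. Then Theorem 1(a) holds with the required $N$ multiplied by $O_w(n^{4w+2})$, and Theorem 3(a) holds with a larger $C$.*

*Proof.* Only Lemma 4 needs replacing. Let $\bar x$ be the average reading of a profile $x$. The average reading of $z$ is constant, so for $2\le k\le 2w+1$ the $k$th cumulant of $\zeta$ is $n^{k-1}$ times that of $\bar x$. The joint cumulants of $z$ are those of $x$, with the cumulants of $\zeta$ subtracted from those of single readings.

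Hence, for $|\alpha|=d\le2w+1$, the moment $\mu_\alpha$ is a known polynomial in moments of $x$ and $\bar x$. It has $O_w(1)$ terms with coefficients $O_w(n^d)$. In each term the orders of the moments sum to $d$.

By Hölder's inequality, a moment of order $k\le d$ lies in $[-(2\sigma)^k,(2\sigma)^k]$, and its sample version has standard deviation at most $(2\sigma)^k/\sqrt N$. Truncate the sample moments to these intervals and substitute them in the polynomial. The expected error is $O_w(n^d\sigma^d/\sqrt N)$. $\square$

### 6.3 The permutation merge forecast

For an even $p\ge2$ and an adjustment limit $W$, the PM forecast [4] is a minimiser $y^*\in\mathbb R^n$ of $\sum_jE_p^W(x^j,v)^p$ over $v$. It fits the noise as well as the routine.

**Theorem 5.** *For each even $p\ge2$ there is $c_p>0$ such that, for every instance and every $1\le W<n$, the risk of the PM forecast satisfies*
$$\liminf_{N\to\infty}\ \mathbb E[E^w_\infty(z,y^*)]\ \ge\ c_p\sigma-\tfrac32\big(\max_iy_i-\min_iy_i\big).$$

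*Proof.* Subtract a constant from all readings so that $\|y\|_\infty=r$, where $r$ is half the range of $y$. Put
$$\Psi(v):=\Big(\frac1{nN}\sum_jE_p^W(x^j,v)^p\Big)^{1/p}.$$
By Minkowski's inequality, $\Psi$ changes by at most $\delta$ if $v$, or every profile, is moved by at most $\delta$ in the maximum norm.

Let $\xi_1,\xi_2$ be independent standard Gaussians, and put $a:=\mathbb E[\xi_1^p]$. As $t\downarrow0$,
$$\mathbb E\Big[\min_\pm\big((\xi_1\mp t)^p+(\xi_2\pm t)^p\big)\Big]=2a-pt\,\mathbb E|\xi_1^{p-1}-\xi_2^{p-1}|+O(t^2).$$
Fix $t$ for which this equals $2a-\gamma$ with $\gamma>0$. Let $v^*:=\sigma t(1,-1,1,-1,\dots)$, with last entry $0$ if $n$ is odd. Each of its $\lfloor n/2\rfloor\ge n/3$ pairs can be swapped separately. By the law of large numbers, almost surely
$$\limsup_N\Psi(v^*)\le\sigma(a-\gamma/3)^{1/p}+r,\qquad\liminf_N\Psi(0)\ge\sigma a^{1/p}-r.$$

Put $c_p:=a^{1/p}-(a-\gamma/3)^{1/p}$. Since $\Psi(y^*)\le\Psi(v^*)$, we obtain $\liminf_N\|y^*\|_\infty\ge c_p\sigma-2r$. Finally $E^w_\infty(z,y^*)\ge\|y^*\|_\infty-r$, and Fatou's lemma gives the result. $\square$

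In particular, the PM forecast has peaks or dips of order $\sigma$ even when the routine is flat. This is consistent with its optimality in [4], which concerns the adjusted error against the noisy profiles.

## 7 Analysis of running time

The grid in Definition 5 has $(q+1)^n$ points. As in [4], we avoid enumeration by finding a shortest path in a layered directed acyclic graph. Here the vertices record power sums of the forecast, so the size of the graph does not depend on $N$.

Let $P_s$ be the vector of the first $w+1$ power sums of $v_1,\dots,v_s$. By (2) and Newton's identities, $f_s$ depends on $v$ only through $P_s$, and $g_s$ only through $P_n-P_{n-s}$. Hence
$$\hat M(v)=\sum_{s=1}^n\big(\varphi_s(P_s)+\psi_s(P_n-P_{s-1})\big)$$
for polynomials $\varphi_s,\psi_s$ computed from the $\hat\mu_\alpha$. On the grid, the $k$th component of $P_s$ is a multiple of $q^{-k}$ in $[0,n]$. So every $P_s$ lies in a set $\mathcal T$ of size $\prod_{k=1}^{w+1}(nq^k+1)$.

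For each $T\in\mathcal T$, take a graph with vertices $\{0,\dots,n\}\times\mathcal T$. For each grid value $a$, put an edge from $(s-1,P)$ to $(s,P')$ whenever $P'=P+(a,a^2,\dots,a^{w+1})$. Give this edge the cost $\varphi_s(P')+\psi_s(T-P)$.

Paths from $(0,0)$ to $(n,T)$ correspond exactly to grid vectors $v$ with $P_n=T$, and the length of such a path is $\hat M(v)$. We find a shortest path layer by layer and take the best $T$. There are $O_w(n^{2w+1})$ moments to estimate, so we have the following result.

**Corollary 2.** *For fixed $w$, the moment forecast can be computed in one pass over the profiles, using $O(Nn^{2w+1})+(n/\varepsilon)^{O(1)}$ arithmetic operations. The implied constants depend on $w$.* $\square$

## 8 Conclusions

We determined how the number of profiles needed to recover a locally permuted routine grows with the level of Gaussian noise. For $n\ge2w+1$ the exponent is $4w+2$ in the worst case and $2w+2$ generically. For fixed $w$, a polynomial-time forecast attains the worst-case exponent, whereas at high noise the PM forecast does not converge to the routine.

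For peak demand our bounds match in $\sigma$, $\varepsilon$ and $n$. For the whole routine in the worst case they match only in $\sigma$. The exponent of $1/\varepsilon$ lies between $4w+2$ and $4w+4$, and the dependence on $n$ lies between logarithmic and polynomial. Closing these gaps remains open. The constants in Theorem 1(a) are far too large for direct practical use, and we have not tested the moment forecast on meter data.
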